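# Policy Guarantees for Federated SARSA: Long Local Training Attains the Optimal Regret Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policy learned by tabular Federated SARSA (FedSARSA) when agents have different transitions and rewards. Existing analyses keep local training short, so that the iterates approach a limit point $\theta_\star$, and treat client drift as an error. We show that this drift is needed to learn a good policy. With enough agents and for almost all transition kernels, there are rewards for which all agents share an optimal policy, yet the greedy policy of $\theta_\star$ is the worst one for each of them.

With long local training, every fixed point has regret at most $\rho=1+\gamma\sigma/(1-\gamma\kappa)$ times that of the best shared policy, up to the cost of exploration. Here $\kappa$ and $\sigma$ measure kernel heterogeneity, $\gamma\kappa<1$, and rewards are arbitrary. If the server accumulates the averaged tables, FedSARSA attains this ratio in finite time, with linear speed-up. The ratio is optimal: achieving any smaller constant is NP-hard, and so is achieving any constant when $\gamma\kappa\ge1$.

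## 1. Introduction

In federated reinforcement learning (FRL), agents in different environments train one shared policy. In FedSARSA, each agent makes $H$ temporal-difference (TD) updates with step size $\eta$. A server then averages the results and improves the policy.

Mangold, Berthier and Moulines (2025) identified the point $\theta_\star$ that this algorithm approaches when $\eta H$ is small, and showed that it differs from the solution of the averaged environment. They bound the distance to $\theta_\star$, in which local training appears as a bias, and suggest heterogeneity corrections to reduce it. This leaves open whether $\theta_\star$ is a good target. We ask: *if one policy is optimal, or nearly optimal, for all the agents, does FedSARSA learn a comparable one?*

The answer is no for short local training, and yes for long local training, up to an exact heterogeneity threshold. Our contributions are as follows.

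1. **The limit point can encode any policy.** Potential-based reward shaping does not change any agent's preferences, yet it can move $\theta_\star$ anywhere. We find the exact number of agents for which this happens (Theorem 4.1). We also show that avoiding the failure requires long local training (Theorem 4.3).
2. **Long local training gives a multiplicative guarantee.** With a small change on the server, FedSARSA has regret at most $\rho$ times the smallest possible, plus any $\epsilon>0$ (Theorem 5.2). The unchanged algorithm has a guarantee of the same kind under a stronger, asymptotically sharp condition (Theorem 5.3). Neither result needs the policy improvement to have a small Lipschitz constant.
3. **The ratio is optimal.** For every discount factor and heterogeneity level, improving on $\rho$ is NP-hard, even when all environments are known (Theorem 6.1).

Section 2 reviews earlier work and Section 3 gives the setting. Sections 4 and 5 treat short and long local training, and Section 6 gives the lower bounds.

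**Notations.** We write $\|\cdot\|$ for the supremum norm and its operator norm, and $x_+=\max(x,0)$. Inequalities between functions are pointwise. Total variation (TV) is half the $\ell_1$ distance. The symbol $\approx$ hides absolute constants.

## 2. Related Work

**Federated reinforcement learning.** Zhang et al. (2024) and Mangold et al. (2025) bound the parameter error of FedSARSA, for short local training and weak policy improvement. Mangold et al. (2024) remove the drift in policy evaluation with control variates. Jin et al. (2022) and Labbi et al. (2026) bound the suboptimality of the policies found by federated Q-learning and policy gradient. Their bounds contain an additive heterogeneity term, which remains when the agents share an optimal policy. Ours vanishes in that case.

With a common kernel, averaging the agents' action values is known to be sound (Russell and Zimdars, 2003; Yang et al., 2024). Our analysis concerns different kernels.

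**Multi-model MDPs.** Finding the best shared policy is NP-hard (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021), and its value is hard to approximate (Brown, 2021). The closest algorithm to ours is the finite-horizon Weight-Select-Update heuristic of Steimle et al. (2021), who give an additive bound for two models. The fixed points of Section 5 are its stationary analogue. Su and Petrik (2023) refine it into a method that reaches local optima. We know of no earlier approximation ratio in terms of heterogeneity with a matching hardness result.

**Related ideas.** Occupancy-weighted TD fixed points arise under partial observability (Singh et al., 1994), and linear function approximation can lead to the worst policy (Gopalan and Thoppe, 2022). In Section 4, every agent is fully observed and tabular. Rank conditions on shaping across environments appear in inverse RL (Rolland et al., 2022).

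Our cumulative rule is that of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019). Theorem 5.3 and Proposition 6.3 adapt the analysis of approximate policy iteration in Bertsekas and Tsitsiklis (1996). The coefficients $\kappa$ and $\sigma$ are built from the Doeblin and max-Doeblin coefficients (Makur and Singh, 2024). Our reduction uses the layering of Dinur et al. (2005).

## 3. Background on Federated SARSA

**Federated reinforcement learning.** There are $N$ agents, $n\ge2$ states, $m\ge2$ actions and a discount factor $\gamma\in(0,1)$. Set $d=nm$ and $B=1/(1-\gamma)$. Agent $c$ has kernel $P_c$ and rewards $r_c\in[0,1]^d$. Policies are stationary and may be randomized. We write $P_c^\pi$ for the state kernel under $\pi$, and $V_c^\pi$, $Q_c^\pi$, $V_c^\star$ for the usual value functions. Define

$$
\bar Q^\pi=\frac1N\sum_cQ_c^\pi,\qquad \ell_c^\pi=V_c^\star-V_c^\pi\ge0,\qquad R^\pi=\frac1N\sum_c\ell_c^\pi .
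$$

From any initial distribution, minimizing $R^\pi$ is the same as maximizing the agents' average value. The *regret* of $\pi$ is $\mathcal R(\pi)=\|R^\pi\|$, and $\mathcal R_\star=\min_\pi\mathcal R(\pi)$. Thus $\mathcal R_\star=0$ exactly when the agents share an optimal policy.

**Heterogeneity.** Let $\epsilon_p$ be the largest TV distance between $P_c(\cdot|s,a)$ and $P_{c'}(\cdot|s,a)$. With the entrywise envelopes $P_+=\max_cP_c$ and $P_-=\min_cP_c$, set

$$
\kappa=\max_{s,a}\sum_{s'}P_+(s'|s,a),\qquad \sigma=\max_{s,a}\sum_{s'}(P_+-P_-)(s'|s,a).
$$

We always have $\kappa-1\le\sigma\le\kappa$, and the first inequality is strict when $\kappa>1$. Define

$$
g=1-\gamma\kappa,\qquad \rho=1+\frac{\gamma\sigma}{g}\ \text{ if }g>0,\qquad \rho=\infty\ \text{ otherwise.}
$$

**Proposition 3.1.** *If there are $J$ distinct kernels, then $\kappa\le1+(J-1)\epsilon_p$ and $\sigma\le J\epsilon_p$. If $P_c\le(1+\alpha)P_{c'}$ for all $c,c'$, then $\kappa\le1+\alpha$ and $\sigma\le\alpha$, for any number of agents.*

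**Federated SARSA.** For a sharpness $\beta>0$ and an exploration rate $\xi\in[0,1)$, let

$$
\operatorname{Imp}(\theta)(a|s)=(1-\xi)\frac{e^{\beta\theta(s,a)}}{\sum_be^{\beta\theta(s,b)}}+\frac\xi m .
$$

> **Algorithm 1: tabular FedSARSA.** Take $\eta\in(0,1]$, $H\ge1$ and $\theta_0\in[0,B]^d$. In round $t=0,1,\dots$:
>
> 1. The server sets $\pi_t=\operatorname{Imp}(\theta_t)$ (*standard rule*) or $\pi_t=\operatorname{Imp}(\theta_1+\dots+\theta_t)$ (*cumulative rule*, with the empty sum equal to zero).
> 2. Each agent $c$ copies $\theta_t$ into a local table $\theta$. It follows $\pi_t$ for $H$ transitions from its current state, independently of the others. On observing $(s,a,s',a')$, it updates
> $$\theta(s,a)\leftarrow(1-\eta)\theta(s,a)+\eta\big(r_c(s,a)+\gamma\theta(s',a')\big).$$
> 3. The server averages the local tables to obtain $\theta_{t+1}$.

The standard rule with $\xi=0$ is the tabular algorithm of Mangold et al. (2025). All iterates stay in $[0,B]^d$, so no projection is needed.

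**Assumptions.** Let $\mathsf P_c^\pi$ be the kernel of the state-action chain. We assume the following for every agent and every policy that the server can produce.

**A1.** *The kernel $\mathsf P_c^\pi$ has an invariant law $\nu_c^\pi$, and $\|(\mathsf P_c^\pi)^h(z,\cdot)-\nu_c^\pi\|_{\rm TV}\le4^{-\lfloor h/\tau\rfloor}$ for all $z,h$, with a common integer $\tau\ge1$.*

**A2.** *All entries of $\nu_c^\pi$ are at least $\nu_{\min}>0$. We set $\omega=(1-\gamma)\nu_{\min}$.*

Let $D_c^\pi=\operatorname{diag}(\nu_c^\pi)$ and $\mathsf L_c^\pi=I-\gamma\mathsf P_c^\pi$. A noiseless local step is $\theta\mapsto\theta+\eta D_c^\pi(r_c-\mathsf L_c^\pi\theta)$, so a noiseless round is

$$
\Psi_\pi(\theta)=\frac1N\sum_c\Big[Q_c^\pi+(I-\eta D_c^\pi\mathsf L_c^\pi)^H(\theta-Q_c^\pi)\Big].
$$

**Lemma 3.2.** *Assume A1–A2. The map $\Psi_\pi$ preserves $[0,B]^d$ and is an $e^{-\omega\eta H}$-contraction. Moreover,*

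$$
\mathbb E\|\theta_{t+1}-\Psi_{\pi_t}(\theta_t)\|\le\zeta:=8\tau B\Big(\frac\eta\omega+\sqrt{\frac{\eta\log 2d}{\omega N}}\Big),
$$

$$
\mathbb E\|\theta_{t+1}-\bar Q^{\pi_t}\|\le\varepsilon_{\rm ev}:=\zeta+Be^{-\omega\eta H}.
$$

Both results of this section are proved in Appendix A. The lemma places no restriction on $\eta H$.

## 4. FedSARSA with Short Local Training

**Policy of the limit point.** In the tabular case, the limit point $\theta_\star$ of Mangold et al. (2025) solves

$$
\sum_cD_c^\pi\big(r_c-\mathsf L_c^\pi\theta\big)=0\tag{1}
$$

with $\pi=\operatorname{Imp}(\theta)$. Given potentials $\Phi_c\in\mathbb R^n$, the *shaped* rewards are

$$
r_c(s,a)+\Phi_c(s)-\gamma\sum_{s'}P_c(s'|s,a)\Phi_c(s').
$$

Shaping adds $\Phi_c$ to every $V_c^\pi$ (Ng et al., 1999), so it leaves every $\ell_c^\pi$ unchanged. In the next theorem only, rewards may be any real numbers. Let

$$
N_0=\max\big(m,\lceil n(m-1)/(n-1)\rceil\big),
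$$

which equals the number of actions whenever $n\ge m$.

**Theorem 4.1.** *Fix a table $\theta$ and a policy $\pi$ with positive entries, for instance $\pi=\operatorname{Imp}(\theta)$.*

*If $N\ge N_0$, then for Lebesgue-almost every family of kernels and all rewards, some potentials make $(\theta,\pi)$ solve (1) with the shaped rewards.*

*If $N<N_0$, then for every family of positive kernels this fails for some rewards.*

**Corollary 4.2.** *Let $N\ge N_0$. For almost every family of kernels, there are rewards in $[0,1]$ and $\beta_0>0$ with the following properties. All agents have the same unique optimal policy and the same unique worst policy. For every $\beta\le\beta_0$, the greedy policy of $\theta_\star$ is the worst policy.*

Small $\beta$ is the regime in which convergence to $\theta_\star$ is known. The cause of the failure is visible in (1): each agent's transitions are evaluated with the pooled table, so its own potential does not cancel. Any drift correction that converges to $\theta_\star$ inherits this failure.

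**How much local training is needed.** The failure also occurs for large $\beta$, and it persists when $\eta H$ is large.

**Theorem 4.3.** *Suppose the server's policies give every action probability at least $q>0$. Let $0<\epsilon_p\le1-\gamma$ and $0<\epsilon<q\gamma\epsilon_p/40$. For every small enough $\nu_{\min}$, there are two agents with four states, two actions, heterogeneity $\epsilon_p$ and $\mathcal R_\star=0$, which satisfy A1–A2 and have the following properties. At a state $s_0$, one action is suboptimal by at least $2\epsilon$ for both agents. Call a policy wrong if it prefers this action at $s_0$.*

*(a) For every limit point $\theta_\star$, the policy $\operatorname{Imp}(\theta_\star)$ is wrong.*

*(b) Under either rule and from any $\theta_0$,*

$$
\eta H\le\frac{q}{16\,\omega}\log\frac{q\gamma\epsilon_p}{40\epsilon}
\quad\Longrightarrow\quad
\liminf_{t\to\infty}\mathbb P(\pi_t\text{ is wrong})\ge1-\frac{\zeta}{\epsilon(1-e^{-\omega\eta H})}.
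$$

The right-hand side tends to $1$ as $\eta\to0$ with $\eta H$ fixed. For fixed $q$, resolving gaps of size $\epsilon$ thus requires $\eta H$ of order $\omega^{-1}\log(1/\epsilon)$. This is also the scale at which the last term of $\varepsilon_{\rm ev}$ falls below $\epsilon$. The proofs for this section are in Appendix B.

## 5. FedSARSA with Long Local Training

**Fixed points.** As $\eta H\to\infty$, the noiseless round becomes $\theta\mapsto\bar Q^{\operatorname{Imp}(\theta)}$. This map has a fixed point by Brouwer's theorem, and the policies of its fixed points are unaffected by shaping. To analyze them, define

$$
\mathsf A(\pi'|\pi)(s)=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)\bar Q^\pi(s,a).
$$

**Claim 1.** *For all policies $\pi,\pi'$,*

$$
R^\pi-R^{\pi'}=\mathsf A(\pi'|\pi)+\frac\gamma N\sum_cP_c^{\pi'}\big(\ell_c^\pi-\ell_c^{\pi'}\big).\tag{2}
$$

*For all nonnegative $u_c,v_c\in\mathbb R^n$, with averages $\bar u,\bar v$,*

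$$
\frac1N\sum_cP_c^{\pi'}(u_c-v_c)\le\kappa\|(\bar u-\bar v)_+\|+\sigma\|\bar v\|.\tag{3}
$$

The key step is to apply (3) to the losses $\ell_c^\pi$, which are nonnegative. Kernel heterogeneity then multiplies the regret instead of the values, and reward heterogeneity does not appear.

**Proposition 5.1.** *Assume $\gamma\kappa<1$. Let $\pi$ satisfy $\mathsf A(\pi'|\pi)\le\delta$ for all $\pi'$. Then, for every policy $\pi^\circ$,*

$$
R^\pi\le R^{\pi^\circ}+(\rho-1)\mathcal R(\pi^\circ)+\delta/g.
$$

*In particular, $\mathcal R(\pi)\le\rho\mathcal R_\star+\delta/g$. This applies to the policy of every fixed point of $\theta\mapsto\bar Q^{\operatorname{Imp}(\theta)}$, with $\delta=\beta^{-1}\log m+\xi B$.*

**Finite-time guarantees.** Our main theorem shows that the stochastic algorithm attains the same ratio throughout the range $\gamma\kappa<1$.

**Theorem 5.2.** *Assume A1–A2 and $\gamma\kappa<1$. Run $T$ rounds with the cumulative rule and $\beta=B^{-1}\sqrt{8\log(m)/T}$. Draw $\hat\pi$ uniformly from $\pi_0,\dots,\pi_{T-1}$. Then, for every policy $\pi^\circ$ and every state $s$,*

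$$
\mathbb E R^{\hat\pi}(s)\le R^{\pi^\circ}(s)+(\rho-1)\mathcal R(\pi^\circ)+\frac1g\Big(B\sqrt{\frac{\log m}{2T}}+\xi B+2\varepsilon_{\rm ev}\Big).
$$

*For the best $\pi^\circ$, the first two terms sum to at most $\rho\mathcal R_\star$.*

The excess $(\rho-1)\mathcal R_\star$ vanishes when the kernels coincide, and also when the agents share an optimal policy. Under a stronger condition, the standard rule has a last-iterate guarantee with a linear rate.

**Theorem 5.3.** *Assume A1–A2, $\gamma\kappa<1$ and $\gamma\sigma<g^2$. Let $\lambda=1-g+\gamma\sigma/g<1$. With the standard rule and any $\beta>0$, for every $\pi^\circ$ and $s$,*

$$
\mathbb ER^{\pi_T}(s)\le R^{\pi^\circ}(s)+\lambda^TB+\frac{2\gamma\sigma\mathcal R(\pi^\circ)+\beta^{-1}\log m+\xi B+2\varepsilon_{\rm ev}}{g^2-\gamma\sigma}.
$$

**Corollary 5.4.** *Assume A1–A2 and $\gamma\kappa<1$, and let $\epsilon\in(0,1)$. With $\delta$ as specified below, take $\xi\approx\delta/B$,*

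$$
H\approx\frac1{\omega^2}\max\Big(\frac{\tau^2B^2\log2d}{N\delta^2},\frac{\tau B}\delta\Big)\log\frac{2B}\delta,
\qquad
\eta\approx\frac1{\omega H}\log\frac{2B}\delta .
$$

*(a) With $\delta=g\epsilon$, the cumulative rule reaches $\max_s\mathbb ER^{\hat\pi}(s)\le\rho\mathcal R_\star+\epsilon$ in $T\approx B^2\log(m)/\delta^2$ rounds.*

*(b) Suppose $\gamma\sigma\le g^2/2$, and take $\delta=g^2\epsilon$ and $\beta\approx\log(m)/\delta$. The standard rule reaches $\max_s\mathbb ER^{\pi_T}(s)\le(1+4\gamma\sigma/g^2)\mathcal R_\star+\epsilon$ in $T\approx g^{-1}\log(2B/\epsilon)$ rounds.*

The proofs are in Appendix C. Each agent uses $TH$ samples, which gives linear speed-up until the second term in the maximum dominates. The constants in A1–A2 depend on $\xi$. For instance, if every state has stationary mass at least $\mu_{\min}$, one can take $\nu_{\min}=\mu_{\min}\xi/m$.

## 6. Lower Bounds

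**Optimality of the ratio.** The constant $\rho$ is also the computational limit of the problem.

**Theorem 6.1.** *Fix rationals $\gamma\in(0,1)$, $\kappa>1$ and $\sigma\in(\kappa-1,\kappa]$, and let $1\le\rho'<\rho$. There are constants $N$, $m$, $r>0$ and $\iota>0$ for which the following problem is NP-hard.*

*The input consists of an initial law $\varrho$ and $N$ MDPs with $m$ actions. Their heterogeneity coefficients are at most $\kappa$ and $\sigma$, and all transition probabilities are at least $\iota/n$. The task is to distinguish between:*

- *some deterministic policy has $\mathcal R(\pi)\le r$;*
- *every policy has $\sum_s\varrho(s)R^\pi(s)>\rho'r$.*

*In particular, when $\gamma\kappa\ge1$, it is NP-hard to approximate $\mathcal R_\star$ within any constant.*

This matches Corollary 5.4(a). On these instances A1 holds with constant $\tau$, and A2 holds with $\nu_{\min}=\iota\xi/d$, so FedSARSA runs in polynomial time. Suppose a randomized polynomial-time algorithm had the same guarantee with a smaller ratio. Choose $\rho'$ between that ratio and $\rho$, and take $\epsilon$ small. In the first case, Markov's inequality shows that the output has regret at most $\rho'r$ from $\varrho$ with constant probability. This can be checked exactly, so we would have $\mathrm{NP}=\mathrm{RP}$.

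**Traps and cycles.** The next two results need no complexity assumption. They concern the noiseless greedy iteration, in which $\pi_{t+1}$ is greedy for $\bar Q^{\pi_t}$. Both hold for all $N\ge2$ and $\epsilon_p\in(0,1]$, on instances with $\kappa=1+(N-1)\epsilon_p$ and $\sigma=N\epsilon_p$.

**Proposition 6.2.** *For every $1\le\rho'<\rho$, some instance has a policy $\pi$ that is the unique greedy policy of $\bar Q^\pi$ and satisfies $\mathcal R(\pi)>\rho'\mathcal R_\star$. If $\gamma\kappa>1$, one can take $\mathcal R_\star=0$.*

**Proposition 6.3.** *If $\gamma^2\sigma>(1-\gamma)(1-\gamma+\gamma\epsilon_p)$, there is an instance with $\mathcal R_\star=0$ on which the iteration alternates between two suboptimal policies.*

Take $\sigma=x(1-\gamma)^2$ and let $\gamma\to1$. Theorem 5.3 applies for every $x<1$, and Proposition 6.3 gives a cycle for every $x>1$. The condition of Theorem 5.3 is therefore asymptotically sharp, including its constant. The cumulative rule tolerates heterogeneity of order $1-\gamma$ instead. The proofs are in Appendix D.

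## 7. Conclusion and Discussion

Local training changes what FedSARSA estimates. Short rounds solve a pooled equation whose greedy policy can contradict every agent. Long rounds estimate the average of the agents' own action values, which is enough to attain the best ratio possible in polynomial time.

Our results are tabular, and we have not optimized the sample complexity. For $\gamma\kappa\ge1$ our upper bounds give nothing, whereas additive guarantees still apply. Two open questions are whether the ratio $\rho$ can be reached in a logarithmic number of rounds, and how function approximation error affects it.

## References

- Abbasi-Yadkori, Bartlett, Bhatia, Lazic, Szepesvári, Weisz (2019). POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*.
- Arora, Lund, Motwani, Sudan, Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
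- Benveniste, Métivier, Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*.
- Bertsekas, Tsitsiklis (1996). *Neuro-Dynamic Programming*.
- Brown (2021). Learning in multi-player stochastic games. *UAI*; arXiv:2210.14280.
- Buchholz, Scheftelowitsch (2019). Computation of weighted sums of rewards for concurrent MDPs. *Math. Methods Oper. Res.*
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Dinur, Guruswami, Khot, Regev (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. *Math. Oper. Res.*
- Feige (1998). A threshold of ln n for approximating set cover. *J. ACM*.
- Gopalan, Thoppe (2022). Does DQN learn? arXiv:2205.13617.
- Jin, Peng, Yang, Wang, Zhang (2022). Federated reinforcement learning with environment heterogeneity. *AISTATS*.
- Labbi, Mangold, Tiapkin, Moulines (2026). On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*.
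- Makur, Singh (2024). Doeblin coefficients and related measures. *IEEE Trans. Inf. Theory*.
- Mangold, Berthier, Moulines (2025). Convergence guarantees for federated SARSA with local training and heterogeneous agents. arXiv:2512.17688.
- Mangold, Samsonov, Labbi, Levin, Alami, Naumov, Moulines (2024). SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*.
- Ng, Harada, Russell (1999). Policy invariance under reward transformations. *ICML*.
- Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- Rolland, Viano, Schürhoff, Nikolov, Cevher (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.
- Russell, Zimdars (2003). Q-decomposition for reinforcement learning agents. *ICML*.
- Singh, Jaakkola, Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
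- Steimle, Kaufman, Denton (2021). Multi-model Markov decision processes. *IISE Transactions*.
- Su, Petrik (2023). Solving multi-model MDPs by coordinate ascent and dynamic programming. *UAI*.
- Yang, Cen, Wei, Chen, Chi (2024). Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. *NeurIPS*.
- Zhang, Wang, Mitra, Anderson (2024). Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*.

## A. Technical Lemmas

### A.1. Proof of Proposition 3.1

Number the distinct kernels $1,\dots,J$, with indices taken cyclically. Entrywise,

$$
P_+\le P_1+\sum_{j\ge2}(P_j-P_1)_+,\qquad 2(P_+-P_-)\le\sum_j|P_j-P_{j+1}|.
$$

Summing over $s'$ gives the first two bounds. Under the multiplicative condition, $P_+\le(1+\alpha)P_-$. The rows of $P_-$ sum to at most one, which gives the other two. ∎

### A.2. Proof of Lemma 3.2

Condition on the past, fix an agent, and drop the indices $c$ and $\pi_t$. The matrix $\Gamma=I-\eta D\mathsf L$ is nonnegative, with row sums $1-\eta(1-\gamma)\nu(z)$. Hence $\|\Gamma\|\le1-\eta\omega$. This gives the contraction property and the bound $\|\Psi_\pi(\theta)-\bar Q^\pi\|\le Be^{-\omega\eta H}$ on $[0,B]^d$. A noiseless step is an entrywise convex combination of $\theta$ and $r+\gamma\mathsf P\theta$, so it preserves $[0,B]^d$.

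It remains to prove the bound $\zeta$. We use the Poisson equation method (Benveniste et al., 1990). Let $Z_h$ be the state-action pairs, $\vartheta_h$ the local tables, and $x_h=\vartheta_h-Q$. Then

$$
x_{h+1}=x_h-\eta\,e_{Z_h}e_{Z_h}^\top\mathsf Lx_h+\eta w_{h+1},\qquad
w_{h+1}=\gamma e_{Z_h}\big(\vartheta_h(Z_{h+1})-\mathsf P\vartheta_h(Z_h)\big),
$$

where $e_z$ is a basis vector. We have $\|w_{h+1}\|\le B$, $\|x_{h+1}-x_h\|\le\eta B$ and $\|\mathsf L\|\le2$. Also $\|\mathsf Lx_h\|\le B$, since $\mathsf Lx_h=\vartheta_h-(r+\gamma\mathsf P\vartheta_h)$.

Define the diagonal matrices

$$
U(z)=\sum_{k\ge0}\big(\operatorname{diag}\mathsf P^k(z,\cdot)-D\big),\qquad \bar U(z)=\sum_{z'}\mathsf P(z,z')U(z').
$$

By A1, both have norm at most $4\tau/3$, and $U(z)-\bar U(z)=e_ze_z^\top-D$. Setting $y_h=x_h-\eta U(Z_h)\mathsf Lx_h$ and substituting, we get $y_{h+1}=\Gamma y_h+\eta M_{h+1}+E_h$, with

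$$
\begin{aligned}
M_{h+1}&=w_{h+1}-\big(U(Z_{h+1})-\bar U(Z_h)\big)\mathsf Lx_h,\\
E_h&=-\eta^2D\mathsf LU(Z_h)\mathsf Lx_h-\eta U(Z_{h+1})\mathsf L(x_{h+1}-x_h).
\end{aligned}
$$

The $M_h$ are martingale differences with $\|M_h\|\le4\tau B$, and $\|E_h\|\le\frac{16}3\eta^2\tau B$. Unrolling gives

$$
\Big\|x_H-\Gamma^Hx_0-\eta\sum_{h=1}^H\Gamma^{H-h}M_h\Big\|\le\frac83\eta\tau B+\frac{16\eta\tau B}{3\omega}\le\frac{8\eta\tau B}\omega .
$$

Now average over the agents, which are conditionally independent. Each coordinate of the averaged martingale term is a sum of martingale differences whose squared bounds total at most $v=16\tau^2B^2\eta/(\omega N)$. By the Azuma–Hoeffding argument, it is sub-Gaussian with variance proxy $v$. The expected supremum norm is thus at most $\sqrt{2v\log2d}$, and the result follows. ∎

## B. Short Local Training — Proofs for Section 4

### B.1. Proof of Theorem 4.1

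Let $\mu_c$ be the stationary state law of agent $c$ under $\pi$. After dividing row $(s,a)$ of (1) by $\pi(a|s)$, shaping adds the term

$$
\mathsf M\Phi(s,a)=\sum_c\mu_c(s)\big(\Phi_c(s)-\gamma P_c\Phi_c(s,a)\big).
$$

The unshaped left-hand side takes every value as $r_1$ varies. The stated property therefore holds if and only if $\mathsf M:\mathbb R^{Nn}\to\mathbb R^{nm}$ is onto.

Write $\mathbb R^{nm}=\mathcal V\oplus\mathcal Z$. Here $\mathcal V$ consists of the tables that do not depend on the action, and $\mathcal Z$ of those with zero $\pi$-mean at each state. Let $\mathcal C\subset\mathbb R^{Nn}$ be the $N$-dimensional space in which each $\Phi_c$ is constant.

*Necessity.* Since $\mathsf M\mathcal C\subseteq\mathcal V$, the rank of $\mathsf M$ is at most $\min(Nn,\,N(n-1)+n)$. This is less than $nm$ if $N<N_0$.

*Sufficiency.* The minors of $\mathsf M$ are rational functions on the set of positive kernels. It is thus enough to find one positive family for which $\mathsf M$ is onto.

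Choose positive laws $\mu_1,\dots,\mu_N$ spanning a space of dimension $\min(N,n)$, and set

$$
\mathsf M_0\Phi(s)=\sum_c\mu_c(s)\big(\Phi_c(s)-\gamma\mu_c^\top\Phi_c\big).
$$

This map is onto $\mathcal V$, because $I-\gamma\mathbf 1\mu_1^\top$ is invertible. Its restriction to $\mathcal C$ has rank $\min(N,n)$. So there is a subspace $\mathcal K\supseteq\mathcal C$ of dimension $\max(N,n)$ with $\mathsf M_0\mathcal K=\mathcal V$.

For $N\ge N_0$ we have $Nn-\max(N,n)\ge n(m-1)=\dim\mathcal Z$. Hence some linear map $\mathsf T$ onto $\mathcal Z$ vanishes on $\mathcal K$. Write $\mathsf T\Phi(s,a)=\sum_{c,s'}T_c(s,a,s')\Phi_c(s')$, and for small $\iota>0$ let

$$
P_c(s'|s,a)=\mu_c(s')+\iota\,T_c(s,a,s')/\mu_c(s).
$$

These entries are positive, and the rows sum to one because $\mathsf T\mathcal C=0$. Since $\mathsf T$ takes values in $\mathcal Z$, we have $P_c^\pi=\mathbf 1\mu_c^\top$, so $\mu_c$ is the stationary law. Thus $\mathsf M=\mathsf M_0-\gamma\iota\mathsf T$. Its range contains $\mathsf M\mathcal K=\mathcal V$ and projects onto $\mathcal Z$, so it is onto. ∎

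### B.2. Proof of Corollary 4.2

Start from $r_c(s,a)=\varphi(a)$, with $\varphi$ injective. For any kernels, the unique optimal and worst policies always play $\arg\max\varphi$ and $\arg\min\varphi$, respectively. Apply Theorem 4.1 with $\pi$ uniform and $\theta(s,a)=-\varphi(a)$.

Next apply one increasing affine map to all the shaped rewards, to bring them into $[0,1]$. The optimal and worst policies are unchanged, and the solution of (1) at the uniform policy is an increasing affine function of $-\varphi$.

For each positive $\pi$, equation (1) is the fixed-point equation of $\Psi_\pi$ with $H=1$. Its solution is therefore unique, lies in $[0,B]^d$, and is continuous in $\pi$. As $\beta\to0$, $\operatorname{Imp}$ tends to the uniform policy, uniformly on $[0,B]^d$. For small $\beta$, every $\theta_\star$ thus orders the actions as $-\varphi$ does. ∎

### B.3. Proof of Theorem 4.3

**The instance.** Take $p\le1/6$ small enough that $w:=3pB^2\le2\epsilon$. The states are $o,s_0,x_1,x_2$, and the two actions differ only at $s_0$. Agent $c\in\{1,2\}$ has the following environment, in which all remaining probability goes to $o$.

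| State and action | Reward | Transitions |
|---|---|---|
| $o$ | $0$ | to $s_0$ with probability $p$, to each $x_i$ with probability $p(1-\gamma)$ |
| $x_i$ | $(1-\gamma^2)\mathbf 1\{i=c\}$ | to $x_i$ with probability $\gamma$ |
| $s_0$, action 1 | $0$ | to $x_c$ with probability $\epsilon_p$ |
| $s_0$, action 2 | $\gamma\epsilon_p-4\epsilon$ | to $o$ |

We have $V_c^\star(x_c)\ge1$. Also $V_c^\star(o)\le\gamma(V_c^\star(o)+3pB)$, so $V_c^\star(o)\le w$. Hence action 1 is better than action 2 by at least $4\epsilon-w\ge2\epsilon$ for both agents, and $\mathcal R_\star=0$.

Every transition reaches $o$ with probability at least $\min(\gamma,1-\gamma)$, which gives A1. The balance equations and $\epsilon_p\le1-\gamma$ give

$$
\mu(s_0)=p\mu(o),\qquad p\mu(o)\le\mu(x_i)\le2p\mu(o),\qquad \mu(o)\ge1/2 .
$$

So A2 holds with $\nu_{\min}=qp/2$, and $\nu(x_i,a)\in[qp/2,2p]$.

**An invariant box.** Let $\mathcal B$ be the set of $\theta\in[0,B]^d$ with

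$$
\theta(o,\cdot)\le w,\quad\theta(x_i,\cdot)\le w+1-\tfrac q5,\quad\theta(s_0,1)\le\gamma\epsilon_p-6\epsilon,\quad\theta(s_0,2)\ge\gamma\epsilon_p-4\epsilon .
$$

We show that $\Psi_\pi\mathcal B\subseteq\mathcal B$ for every policy with entries at least $q$, under the condition in (b). A noiseless step moves each entry towards its target $r+\gamma\mathsf P\theta$. The first constraint is preserved because $\gamma(w+3pB)\le w$. The last is preserved because the target is at least the reward.

Set $k=2p(1-\gamma^2)$. If both entries at $x_i$ are at most $w+X$, with $X\in[0,1]$, then after one step of agent $c$ the entry $(x_i,a)$ is at most

$$
w+X+\eta\,\nu(x_i,a)(1-\gamma^2)\big(\mathbf 1\{i=c\}-X\big).
$$

Since $\nu(x_i,a)(1-\gamma^2)\in[qk/4,k]$, after $h$ steps we can take

$$
X=1-\tfrac q5(1-\eta k)^h\ \text{ if }i=c,\qquad X=\big(1-\tfrac q5\big)(1-\eta qk/4)^h\ \text{ if }i\ne c .
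$$

Let $\alpha_1=(1-\eta k)^H$ and $\alpha_2=(1-\eta qk/4)^H$. The average of the two bounds at $h=H$ is at most $1-q/5$ if and only if

$$
\tfrac q5(1-\alpha_1)\le\big(1-\tfrac q5\big)(1-\alpha_2).
$$

This holds, because concavity of $y\mapsto1-(1-y)^H$ gives $1-\alpha_2\ge\frac q4(1-\alpha_1)$.

Finally, throughout the round, the target of $(s_0,1)$ is at most $w+\gamma\epsilon_p(1-q\alpha_1/5)$. Since $\eta k\le1/2$ and $2k\le16\omega/q$,

$$
\alpha_1\ge e^{-2k\eta H}\ge e^{-16\omega\eta H/q}\ge\frac{40\epsilon}{q\gamma\epsilon_p}.
$$

The target is therefore at most $\gamma\epsilon_p-6\epsilon$, which proves invariance.

**Conclusion.** For (a), take $H=1$ and $\eta$ small. A limit point is the fixed point of the contraction $\Psi_\pi$ with $\pi=\operatorname{Imp}(\theta_\star)$, so it lies in $\mathcal B$.

For (b), Lemma 3.2 and invariance give

$$
\mathbb E\operatorname{dist}(\theta_{t+1},\mathcal B)\le e^{-\omega\eta H}\,\mathbb E\operatorname{dist}(\theta_t,\mathcal B)+\zeta .
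$$

The limit superior of the expected distance is thus at most $\zeta/(1-e^{-\omega\eta H})$. By convexity, the same holds for $(\theta_1+\dots+\theta_t)/t$. A table at distance less than $\epsilon$ from $\mathcal B$ strictly prefers action 2 at $s_0$, and Markov's inequality concludes. ∎

## C. Long Local Training — Proofs for Section 5

### C.1. Proofs of Claim 1 and Proposition 5.1

For each agent, the Bellman equations give the performance difference identity

$$
\sum_a(\pi'-\pi)(a|\cdot)\,Q_c^\pi(\cdot,a)=(I-\gamma P_c^{\pi'})(V_c^{\pi'}-V_c^\pi)=(I-\gamma P_c^{\pi'})(\ell_c^\pi-\ell_c^{\pi'}).
$$

Averaging over $c$ proves (2). For (3), nonnegativity gives, at each state-action pair,

$$
\frac1N\sum_cP_c(u_c-v_c)\le P_+\bar u-P_-\bar v=P_+(\bar u-\bar v)+(P_+-P_-)\bar v .
$$

We bound the row sums by $\kappa$ and $\sigma$, and average over the action.

Combining (2) and (3), with $x=\|(R^\pi-R^{\pi^\circ})_+\|$, gives

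$$
R^\pi-R^{\pi^\circ}\le\mathsf A(\pi^\circ|\pi)+\gamma\kappa x+\gamma\sigma\mathcal R(\pi^\circ).\tag{4}
$$

If $\mathsf A(\pi^\circ|\pi)\le\delta$, then $gx\le\delta+\gamma\sigma\mathcal R(\pi^\circ)$, which is the bound of the proposition.

The mean of $\theta(s,\cdot)$ under its softmax equals $\beta^{-1}\log\sum_ae^{\beta\theta(s,a)}$ minus $\beta^{-1}$ times the entropy of the softmax. Hence, for $\theta\in[0,B]^d$,

$$
\sum_a\operatorname{Imp}(\theta)(a|s)\,\theta(s,a)\ge\max_a\theta(s,a)-\beta^{-1}\log m-\xi B.\tag{5}
$$

This proves the statement on fixed points. ∎

### C.2. Proof of Theorem 5.2

We use the bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $y_1,\dots,y_T\in[0,B]^m$ and $p_t\propto\exp(\beta\sum_{k\le t}y_k)$, it states that

$$
\max_a\sum_{t<T}y_{t+1}(a)-\sum_{t<T}\langle p_t,y_{t+1}\rangle\le\frac{\log m}\beta+\frac{\beta TB^2}8 .
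$$

Apply it at each state with $y_t=\theta_t(s,\cdot)$. Accounting for exploration and evaluation error, we get, on every sample path,

$$
\frac1T\sum_{t<T}\mathsf A(\pi^\circ|\pi_t)\le\delta:=B\sqrt{\frac{\log m}{2T}}+\xi B+\frac2T\sum_{t<T}\|\theta_{t+1}-\bar Q^{\pi_t}\|.
$$

Average (2) over $\pi=\pi_0,\dots,\pi_{T-1}$, with $\pi'=\pi^\circ$. The kernels $P_c^{\pi^\circ}$ do not depend on $t$, so (3) applies with $u_c=\frac1T\sum_t\ell_c^{\pi_t}$ and $v_c=\ell_c^{\pi^\circ}$. For $x=\|(\frac1T\sum_tR^{\pi_t}-R^{\pi^\circ})_+\|$, this gives

$$
x\le\delta+\gamma\kappa x+\gamma\sigma\mathcal R(\pi^\circ).
$$

Rearrange, take expectations and apply Lemma 3.2. ∎

### C.3. Proofs of Theorem 5.3 and Corollary 5.4

Set

$$
x_t=\|(R^{\pi_t}-R^{\pi^\circ})_+\|,\qquad y=\|(R^{\pi_{t+1}}-R^{\pi_t})_+\|,
$$

and let $\delta_t=\beta^{-1}\log m+\xi B+2\|\theta_{t+1}-\bar Q^{\pi_t}\|$. By (5), $\mathsf A(\pi_{t+1}|\pi_t)\ge\mathsf A(\tilde\pi|\pi_t)-\delta_t$ for every policy $\tilde\pi$. Negating (2) and applying (3) gives

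$$
R^{\pi_{t+1}}-R^{\pi_t}\le-\mathsf A(\tilde\pi|\pi_t)+\delta_t+\gamma\kappa y+\gamma\sigma\mathcal R(\pi_t).
$$

With $\tilde\pi=\pi_t$, we obtain $y\le\bar y:=(\delta_t+\gamma\sigma\mathcal R(\pi_t))/g$. With $\tilde\pi=\pi^\circ$, we then obtain

$$
R^{\pi_{t+1}}-R^{\pi_t}\le-\mathsf A(\pi^\circ|\pi_t)+\bar y .
$$

Add (4) for $\pi=\pi_t$, so that the advantage terms cancel. Since $\mathcal R(\pi_t)\le x_t+\mathcal R(\pi^\circ)$ and $g\le1$,

$$
x_{t+1}\le\lambda x_t+\big(2\gamma\sigma\mathcal R(\pi^\circ)+\delta_t\big)/g .
$$

The theorem follows by unrolling, using $x_0\le B$, $g(1-\lambda)=g^2-\gamma\sigma$ and Lemma 3.2.

For the corollary, suitable absolute constants in the choices of $\eta$ and $H$ give $\varepsilon_{\rm ev}\le\delta/20$. The remaining choices make $\xi B$, and either $B\sqrt{\log(m)/(2T)}$ or $\beta^{-1}\log m$, at most $\delta/20$ each. In case (b), $\lambda\le1-g/2$, so the choice of $T$ gives $\lambda^TB\le\epsilon/2$. Substituting in the two theorems concludes. ∎

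## D. Lower Bounds — Proofs for Section 6

### D.1. Proof of Theorem 6.1

A Label Cover instance is a bipartite graph on $U\cup V$, with a map $f_e:\Sigma\to\Sigma$ on each edge. A labeling $\psi$ satisfies the edge $e=(u,v)$ if $f_e(\psi(u))=\psi(v)$. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), in the regular form of Feige (1998).

> For every $\delta>0$ and $K_0$, there are constants $K\ge K_0$ and $K'$, and a finite alphabet $\Sigma$, for which the following is NP-hard. Given an instance with all left degrees $K$ and all right degrees $K'$, decide whether some labeling satisfies every edge, or every labeling satisfies at most a fraction $\delta$ of the edges.

Let $\kappa_-=\kappa-\sigma\in[0,1)$. Then $\rho=(1-\gamma\kappa_-)\sum_{k\ge0}(\gamma\kappa)^k$, whether or not $\rho$ is finite. Choose a depth $L\ge1$, and then $\delta>0$, such that

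$$
(1-L\delta)\sum_{k=0}^L(\gamma\kappa)^k>\frac{\rho'}{1-\gamma\kappa_-}.\tag{6}
$$

Since $\kappa_-<1<\kappa$, we can choose $K_0>\kappa$ such that $(K-W)/(K-1)\in[\kappa_-,\kappa]$ for all $K\ge K_0$ and $W\in\{\kappa_-,\kappa\}$.

**States and actions.** The states are a sink and the layers $V^j\times U^{L-j}$, for $j=0,\dots,L$. A state of layer $j-1$ has $K$ children, obtained by replacing its $j$-th coordinate with a neighbor. Layer $L$ leads to the sink, which is absorbing. The action set is $\Sigma^L$.

Within the layers, count each state among its own descendants. The path from a state to any descendant is unique. Color these states so that distinct states with a common ancestor have different colors. Each state has boundedly many ancestors and descendants, so greedy coloring needs only a fixed palette of constant size.

**Agents.** There is one agent $(\chi,b)$ for each color $\chi$ and each $b\in\Sigma^L$. Its reward is $0$ when it plays $b$ at a state of color $\chi$, and $1$ otherwise. It can always avoid $b$, so $V_c^\star\equiv B$.

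Suppose this agent plays $a$ at a state $z$ of layer $j-1$.

- If no strict descendant of $z$ has color $\chi$, it moves to a uniform child.
- Otherwise that descendant is unique. Let $z'$ be the child leading to it, through the edge $e$. The agent moves to $z'$ with probability $W/K$, where $W=\kappa_-$ if $f_e(a_j)=b_j$ and $W=\kappa$ otherwise. The other children share the remaining probability equally.

Every child is reached with probability in $[\kappa_-/K,\kappa/K]$. So the heterogeneity coefficients are at most $\kappa$ and $\sigma$. The construction takes polynomial time, and $N$ and $m$ are constants.

**Regret of a policy.** Let $z$ lie in layer $i$. From $z$, agent $(\chi,b)$ can lose reward only at the descendant of color $\chi$, if there is one. Its loss is the discounted probability of following the unique path there and then playing $b$.

To sum over the agents, draw a path $z^i=z,\dots,z^L$ by choosing uniform children, through edges $e_{i+1},\dots,e_L$. Given the path, draw independent actions $a^k\sim\pi(\cdot|z^k)$. For $i<j\le k$, let $W_{j,k}=\kappa_-$ if $f_{e_j}(a_j^{j-1})=a_j^k$, and $W_{j,k}=\kappa$ otherwise. Summing over descendants and over $b$ gives

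$$
NR^\pi(z)=\sum_{k=i}^L\gamma^{k-i}\,\mathbb E\prod_{j=i+1}^kW_{j,k}.\tag{7}
$$

**Satisfiable instances.** Let $\pi$ play the satisfying labels of the coordinates of the current state. Then every $W_{j,k}$ equals $\kappa_-$. By (7),

$$
\mathcal R(\pi)\le r_0:=\frac1{N(1-\gamma\kappa_-)} .
$$

**Instances of value at most $\delta$.** Let $\varrho$ be uniform on layer $0$. The edges $e_1,\dots,e_L$ are then independent and uniform. Fix $j\le k$ and condition on all the edges except $e_j=(u,v)$. The state $z^{j-1}$ is a function of $u$, and $z^k$ is a function of $v$. So $a_j^{j-1}$ and $a_j^k$ form a randomized labeling of the instance, and $\mathbb P(W_{j,k}=\kappa_-)\le\delta$.

By a union bound, $\mathbb E\prod_{j\le k}W_{j,k}\ge(1-L\delta)\kappa^k$. Hence every policy satisfies

$$
\sum_z\varrho(z)R^\pi(z)\ge r_1:=\frac{1-L\delta}N\sum_{k=0}^L(\gamma\kappa)^k,
$$

and $r_1>\rho'r_0$ by (6).

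**Positive transitions.** Replace each $P_c$ by $(1-\iota)P_c+\iota\,\mathrm{Unif}$. This does not increase the heterogeneity coefficients. It keeps $V_c^\star\equiv B$, and changes each $V_c^\pi$ by at most $\iota B^2$. Take $r=r_0+\iota B^2$, with a rational constant $\iota$ so small that $r_1-\iota B^2>\rho'r$. ∎

### D.2. Proofs of Propositions 6.2 and 6.3

Index the agents by $\mathbb Z_N$, and write each reward as one minus a cost. In both examples every agent has a free action at every state, so $\ell_c^\pi$ is its discounted cost. A greedy policy for $\bar Q^\pi$ minimizes the agents' total cost of taking an action and then following $\pi$.

Define the *drift* kernel on $\mathbb Z_N$ as follows: from $i$, agent $c$ goes to $c$ with probability $\epsilon_p$, and otherwise stays at $i$. Its coefficients are $\kappa=1+(N-1)\epsilon_p$ and $\sigma=N\epsilon_p$.

**Proposition 6.2.** The states are $\mathbb Z_N$. Fix $k\in[0,1]$.

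- Action 1 stays at $i$ and costs $(1-\gamma)\mathbf 1\{i=c\}$.
- Action 2 drifts and costs $k(1-\gamma+\gamma\epsilon_p)\mathbf 1\{i=c+1\}$.

The policy $\pi$ that always plays action 1 has $\ell_c^\pi(i)=\mathbf 1\{i=c\}$, so $\mathcal R(\pi)=1/N$. Always playing action 2 gives losses $k\mathbf 1\{i=c+1\}$, so $\mathcal R_\star\le k/N$.

When followed by $\pi$, action 1 has total cost $1$, and action 2 has total cost $k(1-\gamma+\gamma\epsilon_p)+\gamma\kappa$. Since $1-\gamma+\gamma\epsilon_p=g+\gamma\sigma$, the policy $\pi$ is the unique greedy policy whenever $k(g+\gamma\sigma)>g$. If $g\ge0$, take $k\in(1/\rho,1/\rho')$. If $g<0$, take $k=0$. ∎

**Proposition 6.3.** The states are $(j,i)\in\{0,1\}\times\mathbb Z_N$.

- Action 1 keeps $j$, applies the drift kernel to $i$, and costs $\mathbf 1\{i=c\}$.
- Action 2 is free and leads to $(1-j,i+1)$.

Always playing action 2 shows that $\mathcal R_\star=0$. Let $\pi$ play action 1 when $j=0$ and action 2 when $j=1$. Then $\ell_c^\pi(0,i)$ equals $u$ if $i=c$ and $v$ otherwise, where

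$$
u=B,\qquad u-v=\frac1{1-\gamma+\gamma\epsilon_p},\qquad(1-\gamma)v=\gamma\epsilon_p(u-v).
$$

Moreover, $\ell_c^\pi(1,i)=\gamma\ell_c^\pi(0,i+1)$. The total cost is thus $E=u+(N-1)v$ when $j=0$, and $\gamma E$ when $j=1$.

When $j=0$, action 2 has total cost $\gamma^2E<E$, so it is strictly greedy. When $j=1$, we have $\ell_c^\pi(1,c)=\gamma v$, so action 1 has total cost

$$
1+\gamma^2\big((1-\epsilon_p)E+\epsilon_pNv\big)=\gamma E+(1-\gamma)-\gamma^2N\epsilon_p(u-v).
$$

Under the stated condition this is less than $\gamma E$. The greedy policy is therefore $\pi$ with the two values of $j$ exchanged. By symmetry, the next step returns to $\pi$. ∎
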